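# Growing a Graph Matching from No Seeds in Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching extends a few known node correspondences to an alignment of two networks. In experiments it needs remarkably few seeds on scale-free networks, even when the node sets overlap only partially. The existing guarantee for the Barabási–Albert model, however, requires a linear number of seeds and sufficiently dense samples.

We show that no seeds are needed. Consider two independent node- and edge-sampled copies of an affine preferential attachment graph on $n$ nodes. The number $m\ge2$ of edges per new node, the degree exponent (any value above 2) and the positive sampling probabilities are arbitrary constants. We give a seedless algorithm that, with high probability, runs in time $n^{1+o(1)}$, makes $n^{o(1)}$ errors, and matches all but $o(n)$ nodes of the 2-core of the intersection of the two copies. This is optimal: an algorithm with $o(n)$ errors can match only $o(n)$ nodes outside that 2-core, whatever its running time. We also prove that a positive fraction of the nodes can be matched exactly when the local limit of the intersection graph percolates. Partial recovery in this model therefore has no information–computation gap.

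## 1. INTRODUCTION

Graph matching asks which nodes of two unlabeled networks represent the same entity. Percolation Graph Matching (PGM) starts from known pairs, called seeds, and uses each matched pair as evidence for nearby pairs [20, 23]. Its main cost is the seeds, which must come from outside the two graphs.

Kazemi, Hassani and Grossglauser [15] reduced this cost by letting evidence pass through unmatched nodes. Their theorem concerns Erdős–Rényi graphs, but their experiments go further. On node- and edge-sampled Barabási–Albert graphs [3], the highest-degree node alone was a sufficient seed. This raises three questions. How many seeds does a preferential attachment network need? How sparsely can it be sampled? Which of its nodes can be identified?

We answer these questions for the model in which each new node attaches $m\ge2$ edges with probability proportional to degree plus $\delta>-m$. Each copy keeps nodes with probability $t$ and edges with probability $s$. All four parameters are fixed as $n\to\infty$.

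The answers rest on the fact that a growing network contains a smaller copy of itself at every scale. Suppose a positive fraction of the first $J/2$ nodes is matched. For the first $J$ nodes this is a seed set of positive density, so paths of bounded length suffice to continue. The hubs only start this induction, and their degrees identify them.

**Our Contributions:**

- We give an almost-linear-time algorithm, **GrowFromHubs**, that uses no seeds and does not know $m,\delta,t,s$. It matches all but $o(n)$ nodes of the 2-core of the intersection graph, with $n^{o(1)}$ errors (Theorem 1).
- We prove that no algorithm with precision tending to one has asymptotically higher recall, even with unlimited time and $o(n)$ random seeds (Theorem 2).
- We show that partial recovery has a sharp threshold in $t^2s^2$, which is the same for almost-linear-time and for unrestricted algorithms. It equals the known percolation threshold, which is zero for the Barabási–Albert model (Corollary 3).

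Section 2 reviews related work. Section 3 defines the algorithm and the model. Section 4 states the results and proves the guarantee, and Section 5 proves the converse.

## 2. RELATED WORK

The closest result is by Korula and Lattanzi [16]. For $\delta=0$, $t=1$ and $ms^2\ge22$, they match 97% of the nodes when a constant fraction are seeds. Other guarantees for scale-free networks concern Chung–Lu graphs with exponent between 2 and 3. There, $n^{\epsilon}$ suitably chosen seeds suffice [6, 8], and Yu, Xu and Lin [24] match a constant fraction of the nodes from polylogarithmically many seeds. Vassaux [22] gives information-theoretic criteria for sparse inhomogeneous graphs. Correlated growth processes are studied in [4, 21], under forms of correlation other than subsampling.

For sparse Erdős–Rényi graphs, efficient seedless algorithms are known when the squared edge correlation exceeds Otter's constant, about $0.338$ [7, 11, 18]. Below it there is low-degree evidence of hardness [17]. The threshold in Corollary 3 is below $0.15$ for all $m\ge 2$ and $\delta$.

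We use several earlier ideas. Identifying the top nodes by degree goes back to Babai, Erdős and Selkow [2]. Grouping nodes by degree appears in [8, 16, 24]. Certifying a pair by disjoint paths to seeds is due to Mossel and Xu [19]. Dereich and Mörters [9] use late nodes to join large clusters, and our union bound over clusters follows the sprinkling argument of [1]. Our converse is in the spirit of [10], although the fixed out-degrees require a different construction.

## 3. ALGORITHM AND MODEL

### 3.1 Notation

We follow the notation of [15]. The observed graphs are $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$, and $d_{k,i}$ is the degree of $i$ in $G_k$. A pair $[i,j]\in V_1\times V_2$ is *correct* if $i=j$. For a matching $\mathcal M$, the numbers of correct and wrong pairs are $\Lambda(\mathcal M)$ and $\Psi(\mathcal M)$.

Nodes of $V_1\cap V_2$ are *shared*. The intersection graph $G_0$ has the shared nodes and the edges $E_1\cap E_2$. Its 2-core $\mathcal K$ is the node set of its largest subgraph of minimum degree at least two. Two parallel edges count as a cycle.

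We write w.h.p. for "with probability tending to one". Positive constants $c,C$ do not depend on $n$ and may change from line to line. Put

$$\ell=\lceil\log\log n\rceil,\qquad \lambda_k=\exp\big((\log n)^{k/5}\big),\quad k=1,2,3,4 .$$

Then $\log n=\lambda_1^{o(1)}$, $\lambda_k^{O(\ell)}=\lambda_{k+1}^{o(1)}$ and $\lambda_4=n^{o(1)}$.

### 3.2 GrowFromHubs Algorithm

A *fan* from $u$ to four other distinct nodes consists of four paths, one from $u$ to each of them. The paths have length at most $\ell$ and meet only at $u$.

**Algorithm 1: GrowFromHubs**

**Input:** $G_1$, $G_2$ and $n$. **Output:** a matching $\mathcal M^*$.

1. **Seed.** Call $u\in V_1$ a *hub* if $d_{1,u}\ge\max_i d_{1,i}/\lambda_3$. Let $\mathcal M$ consist of all $[u,v]$ such that $u$ is a hub and $|\log(d_{1,u}/d_{2,v})|\le1/\lambda_4$.
2. **Prune.** Obtain $G_k'$ from $G_k$ by deleting every edge whose endpoints have $G_k$-degrees differing by a factor greater than $\lambda_1$.
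3. **Percolate.** Repeat while possible: find an unmatched non-hub $u$, an unmatched $v$, and four pairs $[z_r,z_r']\in\mathcal M$ such that $G_1'$ has a fan from $u$ to the $z_r$ and $G_2'$ has a fan from $v$ to the $z_r'$. Add $[u,v]$ to $\mathcal M$.
4. **Fill.** Consider all paths $u_0\dots u_h$ in $G_1'$ and $v_0\dots v_h$ in $G_2'$ with $h\le\ell$ and $[u_0,v_0],[u_h,v_h]\in\mathcal M$. Propose every $[u_r,v_r]$, and also every pair of $\mathcal M$. Output the proposed pairs that share no node with a different proposed pair.

From now on, $\mathcal M$ denotes the set at the end of Step 3.

### 3.3 The Random Graph Model

Fix an integer $m\ge2$, a real $\delta>-m$, and $t,s\in(0,1]$. Start with $m$ edges from node 2 to node 1. Each node $j\ge3$ then adds $m$ edges, one at a time. Each edge chooses its *target* $i<j$ with probability proportional to the current degree of $i$ plus $\delta$. Let $G(J)$ be the graph on the first $J$ nodes, and let $G=G(n)$. The degree exponent is $3+\delta/m$, and $\delta=0$ gives the Barabási–Albert model in its loop-free form.

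Independently for $k=1,2$, the graph $G_k$ keeps each node with probability $t$ and each edge between kept nodes with probability $s$. Parallel edges are not merged. The algorithm sees $G_1$ and $G_2$ as undirected graphs with independent uniformly random labels.

Set $\chi=(m+\delta)/(2m+\delta)$ and $\gamma=1-\chi$. Every earlier node has degree at least $m$. So, whatever the past,

$$\mathbb P[\text{a given edge of } j \text{ targets } i]\ge\chi/j\qquad(i<j).\tag{1}$$

We use three known results. The third is needed only for the formula in Corollary 3.

**Fact 1** (urn representation; [5], [14, Ch. 5]). *Let $\psi_1=1$, and let $\psi_i\sim\mathrm{Beta}\big(m+\delta,(2i-3)m+(i-1)\delta\big)$ be independent for $i\ge2$. Put $W_j=\prod_{i=2}^j(1-\psi_i)^{-1}$ and $w_i=\psi_iW_i$. Then $G$ can be generated so that, given $\psi$, all targets are independent, and an edge of $j$ targets $i<j$ with probability*

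$$w_i/W_{j-1}=\psi_i\prod_{i<k<j}(1-\psi_k).$$

**Fact 2** (local limit; [5, 12], [14, Ch. 5]). *The graph $G$ converges locally in probability to a locally finite random rooted tree, the Pólya point tree.*

The sampling decisions are independent, so by Chebyshev's inequality Fact 2 also holds with these decisions as marks. In the limit tree, keep nodes with probability $t^2$ and edges with probability $s^2$, and define

$$\theta=\mathbb P[\text{the root lies in an infinite cluster}],\qquad \zeta=\mathbb P[\text{the root lies on a doubly infinite path}].$$

**Fact 3** ([13]). *The critical probability for bond percolation on the Pólya point tree is $\pi_c=0$ for $\delta\le0$. For $\delta>0$ it is*

$$\pi_c=\frac{\delta}{2\left(m(m+\delta)+\sqrt{m(m-1)(m+\delta)(m+1+\delta)}\right)} .$$

Fact 2 has the following consequence.

**(N)** *For all $R$ and $\eta>0$ there is $\beta>0$ such that, for large $n$, any random node set $X$ with $\mathbb E|X|\le\beta n$ has an $R$-neighbourhood in $G$ of expected size at most $\eta n$.*

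Indeed, choose $B$ so that on average at most $\eta n/2$ nodes have a $2R$-ball with more than $B$ nodes. Any node is within distance $R$ of at most $B$ of the remaining nodes. So $\beta=\eta/(2B)$ works, however $X$ depends on the graphs.

## 4. PERFORMANCE OF MATCHING WITHOUT SEEDS

In all three statements, $m\ge2$, $\delta>-m$ and $t,s\in(0,1]$ are fixed.

**THEOREM 1.** *We have $|\mathcal K|/n\to\zeta$ in probability. W.h.p., GrowFromHubs runs in time $n^{1+o(1)}$, makes at most $n^{o(1)}$ errors, and correctly matches all but $o(n)$ nodes of $\mathcal K$. If $\theta>0$, then $\zeta>0$, and w.h.p. Steps 1–3 alone match $\Omega(n)$ nodes with no errors.*

**THEOREM 2.** *Let $\widehat{\mathcal M}$ be the matching output by any algorithm. The algorithm may receive each correct pair as a seed, independently with probability $o(1)$. For every $\eta>0$ there is a constant $C_\eta$ such that, for large $n$:*

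*(a) the expected number of correctly matched nodes outside $\mathcal K$ is at most $\eta n+C_\eta\,\mathbb E\Psi(\widehat{\mathcal M})$;*

*(b) $\mathbb E\Lambda(\widehat{\mathcal M})\le(\theta+\eta)n$.*

Given that the root is kept, its cluster in the limit tree has the law of a bond percolation cluster with parameter $t^2s^2$. Fact 3 therefore gives the following.

**COROLLARY 3.** *If $t^2s^2>\pi_c$, then w.h.p. a positive fraction of the nodes can be matched without seeds or errors in time $n^{1+o(1)}$. If $t^2s^2<\pi_c$, every seedless algorithm matches only $o(n)$ nodes correctly in expectation. For $\delta\le0$, the first case holds for all $t,s>0$.*

### 4.1 Sketch of the Proof

The oldest nodes have well-separated degrees, so Step 1 matches them correctly (Lemma 2). Pruning removes a vanishing fraction of the edges at every scale (Lemma 3). It leaves so few short cycles that Step 3 never errs (Lemma 4).

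To show that Step 3 percolates, we cut the large clusters present at time $J$ into pieces of bounded size. Nodes born between $J$ and $2J$ join every large family of these pieces to every large family of pieces from time $J/2$. This carries the matching from one scale to the next (Lemmas 5 and 6). Step 4 then reaches almost every node with two long branches.

### 4.2 Proof of Theorem 1

The Beta densities give, uniformly in $i$ and $x>0$,

$$\mathbb P[i\psi_i\le x]\le Cx^{m+\delta},\qquad \mathbb P[i\psi_i\ge x]\le Ce^{-cx}.\tag{2}$$

The independent variables $-\log(1-\psi_i)$, $i\ge2$, have mean $\chi/i+O(i^{-2})$ and variance $O(i^{-2})$. Kolmogorov's maximal inequality gives

$$\sup_j|\log (W_j/j^{\chi})|<\infty\quad\text{almost surely}.\tag{3}$$

Define the *size* of $i$ and its expected in-degree given $\psi$ by

$$x_i=w_in^\gamma=(i\psi_i)\,\frac{W_i}{i^\chi}\,\Big(\frac ni\Big)^\gamma,\qquad \mu_i=mw_i\sum_{j=i}^{n-1}W_j^{-1}.$$

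**Lemma 1.** *W.h.p. the following hold.*

*(i) For all $i\le n$, we have $1/\log n\le W_i/i^\chi\le\log n$ and $x_i\le(n/i)^\gamma\log^3n$.*

*(ii) For all $i\in V_k$, we have $|d_{k,i}-ts\mu_i|\le\sqrt{\mu_i}\log n+\log^2n$.*

*(iii) For all $i\in V_k$, the numbers $1+d_{k,i}$ and $1+x_i$ differ by a factor of at most $(\log n)^C$.*

PROOF. Part (i) follows from (2) and (3). Given $\psi$ and $i\in V_k$, the later nodes contribute independent amounts in $[0,m]$ to $d_{k,i}$, with total mean $ts\mu_i$. Node $i$ itself contributes at most $m$. Bernstein's inequality gives (ii).

By (i), $\mu_i\le Cx_i\log n$ for all $i$, and $\mu_i\ge cx_i/\log n$ for $i\le n/2$. For $i>n/2$ we have $x_i\le2\log^3n$. Together with (ii), this gives (iii). ∎

**Lemma 2.** *W.h.p. there are $n^{o(1)}$ hubs, every $i\le\lambda_2$ in $V_1$ is a hub, and Step 1 returns exactly the pairs $[u,u]$ with $u$ a shared hub.*

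PROOF. By (2), w.h.p. $i\psi_i\ge\lambda_2^{-2/(m+\delta)}$ for all $i\le\lambda_2$. Also, w.h.p. some such $i$ lies in $V_1$. By Lemma 1, all such $i\in V_1$ have degree at least $n^\gamma\lambda_2^{-C}$, while no degree exceeds $n^\gamma(\log n)^C$. So these nodes are hubs.

Consider a node $i$ whose degree in some $G_k$ is at least half the hub threshold. It has $x_i\ge n^\gamma\lambda_3^{-2}$, and hence $i\le I:=\lambda_3^{3/\gamma}=n^{o(1)}$. Let $\Sigma=\sum_{j<n}W_j^{-1}$. The terms with $j<I$ form a fraction at most $n^{-\gamma+o(1)}$ of $\Sigma$. Lemma 1(ii) therefore yields

$$d_{k,i}=tsm\Sigma\,w_i\,\big(1+O(n^{-\gamma/3})\big).\tag{4}$$

In particular, every shared hub is paired with itself.

For $i<j$,

$$\log\frac{w_j}{w_i}=\log\frac{\psi_j}{1-\psi_j}+\log\frac{W_{j-1}}{w_i},$$

and the two summands are independent. The first is a difference of independent log-Gamma variables, one of which has shape $m+\delta$. Its density is thus bounded uniformly in $j$. So the probability that $|\log(w_j/w_i)|\le2/\lambda_4$ for some $i<j\le I$ is $O(I^2/\lambda_4)=o(1)$. By (4), no wrong pair is returned. ∎

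Call an edge of $G$ *pruned* if Step 2 deletes it from $G_1$ or from $G_2$. A *scale* is a power of two in $(\lambda_2/2,n]$.

**Lemma 3.** *W.h.p., uniformly over all scales $J$ and $J=n$, only $o(J)$ edges of $G(J)$ are pruned.*

PROOF. Let $\sigma=\lambda_1^{1/4}$. Call $i\le J$ *typical* if $i\ge J/\sigma$ and $i\psi_i\ge1/\sigma$. By Lemma 1, the degrees of two adjacent typical nodes differ by a factor of at most $\sigma^2(\log n)^C<\lambda_1$. An edge between them is not pruned.

By (2), the expected number of edges created by atypical nodes is $O(J/\sigma+J/\sigma^{m+\delta})$. Now condition on $\psi$ satisfying Lemma 1(i). The expected number of edges of $G(J)$ with an atypical target is at most

$$\sum_{j=2}^{J}\frac m{W_{j-1}}\Big(W_{\lfloor J/\sigma\rfloor}+\sum_{i<j}\frac{W_i}{\sigma i}\Big)\le CJ\sigma^{-\chi}\log^2n .$$

Markov's inequality and a union bound over $O(\log n)$ values of $J$ finish the proof. ∎

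**Lemma 4.** *W.h.p. $\Psi(\mathcal M)=0$, at most $n^{o(1)}$ wrong pairs are proposed, and at most $n^{o(1)}$ nodes outside $\mathcal K$ are correctly proposed. W.h.p. the running time is $n^{1+o(1)}$.*

PROOF. Condition on $\psi$ satisfying Lemma 1(i). Call $i<j$ a *flat* pair if $1+x_i\le\lambda_1^2(1+x_j)$. Let $G^\flat$ consist of the edges of $G$ on flat pairs. By Lemma 1(iii), w.h.p. $G_1',G_2'\subseteq G^\flat$. For a flat pair,

$$\frac{mw_i}{W_{j-1}}\le\frac{m\lambda_1^2(1+x_j)}{n^\gamma W_{j-1}}\le\frac{\lambda_1^3}{j}\le\frac{\lambda_1^3}{\sqrt{ij}}.\tag{5}$$

By (5) and Chernoff's bound, w.h.p. $G^\flat$ has maximum degree at most $\lambda_1^4$. Each pair added to $\mathcal M$ then requires checking only $\lambda_1^{O(\ell)}$ nearby fans and paths. This gives the running time.

*Small subgraphs.* Let $H$ have at most $6\ell$ edges and minimum degree at least two. There are $\ell^{O(\ell)}$ such graphs. By (5) and the independence of targets, the expected number of embeddings of $H$ in $G^\flat$ is at most

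$$\lambda_1^{18\ell}\prod_{y\in H}\sum_{i\le n}i^{-\deg_H(y)/2}\le\lambda_1^{O(\ell)}.$$

Requiring a node of degree at least three to have index above $\lambda_2$ gains a factor $O(\lambda_2^{-1/2})$. Hence w.h.p.:

- (A) in every such subgraph of $G^\flat$, all nodes of degree at least three have index at most $\lambda_2$;
- (B) $G^\flat$ has at most $\lambda_2$ cycles of length at most $2\ell$.

*Step 3 makes no error.* Suppose $[u,v]$ is the first wrong pair added. Both fans end at the same four nodes of $G$. Since $u\ne v$, at most one path of the fan from $v$ contains $u$. Take three paths of that fan that avoid $u$, and the corresponding three paths from $u$ with $u$ removed.

The union of these six paths is connected, avoids $u$, and contains three distinct neighbours of $u$. Take a minimal tree in it connecting these neighbours, and join $u$ to them. The result has at most $6\ell$ edges and minimum degree at least two, and $u$ has degree three. By (A) and Lemma 2, $u$ is a hub. This is a contradiction.

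*Step 4 makes few errors.* Let $X$ contain the hubs and all nodes within $G^\flat$-distance $2\ell$ of a cycle from (B). Then $|X|=n^{o(1)}$. Two different paths with the same endpoints contain a cycle. So every wrong proposal lies in $X\times X$.

*Few correct proposals lie outside $\mathcal K$.* Identify $\mathcal M$ with its set of nodes. Let $U$ be the union of all paths of length at most $\ell$ in $G_1'\cap G_2'$ that join distinct nodes of $\mathcal M$. If $u\in\mathcal M\setminus X$, its two fans coincide, so $\deg_U(u)\ge4$. Likewise, every correctly proposed node outside $X$ lies in $U$. All leaves of $U$ belong to $X$.

The edges of $U$ outside its 2-core form trees, each meeting that 2-core in at most one node. So at most $|X|$ nodes outside that 2-core have degree three or more, and at most $2|X|$ nodes of $\mathcal M$ lie outside it. A path between two nodes of a 2-core stays inside the 2-core. Hence every node of $U$ outside its 2-core is within distance $\ell$ of one of these $2|X|$ nodes. There are $n^{o(1)}$ such nodes, and the 2-core of $U$ is contained in $\mathcal K$. ∎

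We next show that the matching grows. A *connector* is a shared node whose first two edges lie in $G_0$. It *links* the target of its first edge to the target of its second.

**Lemma 5.** *For every $\beta>0$ there is $c_\beta>0$ such that the following holds for large $n$. Let $J\le n/2$ be a scale, and condition on $G(J)$ and its sampling. Let $T,S_1,\dots,S_4$ be sets of at least $\beta J/10$ shared nodes of $G(J)$ each. With probability at least $1-e^{-c_\beta J}$, at least $c_\beta J$ nodes of $T$ are linked, for every $r$, to $S_r$ by a connector in the $r$-th quarter of $(J,2J]$.*

PROOF. Put $T_0=T$. Let $T_r$ be the set of nodes of $T_{r-1}$ linked to $S_r$ by the $r$-th quarter. Reveal that quarter one node at a time. While fewer than half of $T_{r-1}$ have been linked, (1) shows that the next node links a new one with probability at least

$$t^2s^4\cdot\frac{\chi|T_{r-1}|}{4J}\cdot\frac{\chi|S_r|}{2J}.$$

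If $|T_{r-1}|\ge cJ$, this is at least a positive constant. Comparison with a binomial variable gives $|T_r|\ge c'J$, except with probability $e^{-c'J}$. Apply this four times. ∎

Given constants $A$ and $B$, let $G_0^B(J)$ be the subgraph of $G_0$ induced by the shared nodes $i\le J$ of degree at most $B$ in $G(J)$. In its components with at least $A$ nodes, choose by a fixed rule a maximal family of disjoint connected $A$-sets. Each leftover connected part has fewer than $A$ nodes; attach it to an adjacent $A$-set.

This partitions those components into connected *$J$-pieces*, each with between $A$ and $2A^2B$ nodes. The pieces depend only on $G(J)$ and its sampling. A piece is *intact* if none of its edges is pruned. It is *anchored* if it is intact and contains a node of $\mathcal M$.

**Lemma 6.** *Suppose $\theta>0$, and let $0<\beta\le\theta/4$. There are constants $A,B$ such that, w.h.p., for every scale $J\le n/2$, the $J$-pieces cover at least $3\theta J/4$ nodes and the unanchored ones cover at most $\beta J$.*

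PROOF. Choose $A\ge2\log(10)/c_\beta$. Let $N_J$ be the number of nodes covered by $J$-pieces. By Fact 2, we can choose $B$ so that $\mathbb EN_J\ge0.9\,\theta J$ for all large $J$.

*Concentration.* Realize Fact 1 as follows. Node $i$ holds $\psi_i$, a Bernoulli$(\psi_i)$ coin for each edge of each later node, and the sampling decisions for itself and its own edges. An edge of $j$ targets the largest $i<j$ whose coin is 1. The data of different nodes are independent.

Resampling the data of $i$ changes only $i$ and edges incident to $i$ before or after the resampling. Each such change alters $N_J$ by $O(AB)$. The Efron–Stein inequality gives

$$\operatorname{Var}N_J\le CQ_J,\qquad Q_J=\mathbb E\sum_{i\le J}(\deg_{G(J)}i+\delta)^2 .$$

The attachment rule gives $Q_j\le(1+2\gamma/j+O(j^{-2}))Q_{j-1}+O(1)$. Hence $Q_J=O(J^{2\gamma}+J\log J)$. Since $\gamma<1$, Chebyshev's inequality gives $N_J\ge3\theta J/4$ except with probability $O(J^{-c})$. These probabilities sum to $o(1)$ over the scales.

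*Links between all large families.* Choose four disjoint families of $(J/2)$-pieces, with unions $S_1,\dots,S_4$. Choose a family of $J$-pieces, and let $T$ be its union minus $\bigcup_rS_r$. There are at most $10^{J/A}\le e^{c_\beta J/2}$ choices. So w.h.p. the conclusion of Lemma 5 holds at every scale, for every choice in which the five sets are large enough. We may therefore choose the families after seeing the entire run of the algorithm.

*Induction.* By Lemma 3, the pieces that are not intact cover $o(J)$ nodes. At the smallest scale, Lemma 2 shows that every intact piece is anchored.

Suppose the claim holds at $J/2$ and fails at $J$. The anchored $(J/2)$-pieces cover at least $\theta J/4\ge\beta J$ nodes. Form from them disjoint unions $S_1,\dots,S_4$, each of size between $\beta J/10$ and $\beta J/9$. The intact unanchored $J$-pieces cover at least $0.9\beta J$ nodes. Removing $\bigcup_r S_r$ from their union leaves a set $T$ with $|T|\ge\beta J/10$.

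At least $c_\beta J$ nodes of $T$ are linked to all four sets, and different nodes use different connectors. By Lemma 3 for $G(2J)$, one such node $u$ has none of its eight connector edges pruned. Continue from each connector into $S_r$, and then inside an anchored piece to a node of $\mathcal M$.

These four paths meet only at $u$ and have length at most $2A^2B+2\le\ell$. They form a fan in both pruned graphs. Since $\mathcal M$ has no wrong pair, $u$ is matched in Step 1 or Step 3. But $u$ lies in an intact unanchored piece, a contradiction. ∎

**Completion of the proof.** Let $Z_R(n)$ be the set of shared nodes $v$ whose $R$-ball in $G(n)$ is a tree and from which $G_0$ has two paths of length $R$ meeting only at $v$. By Fact 2, $|Z_R(n)|/n$ converges in probability to a number $\zeta_R$. Local finiteness gives $\zeta_R\downarrow\zeta$. A node of $\mathcal K$ whose $R$-ball is a tree belongs to $Z_R(n)$. Therefore

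$$\mathbb E|\mathcal K\setminus Z_R(n)|=o(n),\qquad \mathbb E|\mathcal K|\le(\zeta+o(1))n.\tag{6}$$

We claim that

$$\mathbb E\Lambda(\mathcal M^*)\ge(\zeta-o(1))n.\tag{7}$$

Since $\zeta\le\theta$, we may assume $\theta>0$. Fix $\epsilon\in(0,1/2)$, put $n'=\lfloor(1-\epsilon)n\rfloor$, and take the scale $J\in(n/4,n/2]$. Let $c_0=t^2s^4\chi^2\theta/6$. Choose constants in this order:

1. $R$ such that $2e^{-c_0\epsilon R}\le\epsilon$;
2. $\beta\le\theta/4$ from (N), for radius $R+2$ and $\eta=\epsilon$;
3. $A$ and $B$ from Lemma 6.

Let $S$ be the union of all $J$-pieces. W.h.p. $|S|\ge\theta n/6$. Condition on $G(n')$ and its sampling, with $S$ of this size, and fix two paths for each $v\in Z_R(n')$. By (1), each later node links a given path, with $v$ removed, to $S$ with conditional probability at least $c_0R/n$. So both paths are linked to $S$ except with probability at most $\epsilon$.

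Discard each $v$ within distance $R+2$ of an unanchored $J$-piece or of a pruned edge. By Lemmas 3 and 6 and (N), this discards at most $\epsilon n$ nodes on average. Also discard the $o(n)$ nodes whose ball of radius $R+2+2A^2B$ in $G$ is not a tree.

For each remaining $v$ whose paths are both linked, follow each path to its connector, and continue through an anchored piece to a node of $\mathcal M$. The two walks do not backtrack and lie in a tree. Together they form a path through $v$ in $G_1'\cap G_2'$, of length at most $\ell$, with both ends in $\mathcal M$. Thus $[v,v]$ is proposed.

By Lemma 4, conflicts remove only $n^{o(1)}$ correct proposals. Hence $\mathbb E\Lambda(\mathcal M^*)\ge(\zeta-3\epsilon-o(1))n$, which proves (7).

By Lemma 4, the expected number of correctly matched nodes outside $\mathcal K$ is $o(n)$. Comparing (6) and (7) shows that $\mathbb E|\mathcal K|/n\to\zeta$ and that on average only $o(n)$ nodes of $\mathcal K$ are missed. It also gives

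$$\mathbb E|\mathcal K\,\triangle\,Z_R(n)|\le(\zeta_R-\zeta+o(1))n,\tag{8}$$

so $|\mathcal K|/n\to\zeta$ in probability.

Finally, suppose $\theta>0$. Lemma 6 gives $\Omega(n)$ disjoint anchored pieces, so $|\mathcal M|=\Omega(n)$. Lemma 4 then implies $\zeta>0$. This proves Theorem 1. ∎

## 5. LIMITS OF ANY MATCHING ALGORITHM

We now prove Theorem 2. A typical shared node outside $\mathcal K$ lies in a small tree of $G_0$ that is attached to the rest of $G_0$ by at most one edge. We replace this tree by two different trees, one seen in each graph. The observation stays the same, but the pair becomes wrong.

### 5.1 States and Tame Nodes

Fix the coins of the algorithm, and use Fact 1. The *record* of a node consists of its two presence bits, its seed bit, and the target and two sampling bits of each of its edges. Given $\psi$, the records are independent. A *state* $\omega$ consists of all records and the two labelings.

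Direct each edge towards its target, and call it *visible* if it lies in $G_1$ or $G_2$. Let $\theta_R$ be the limiting fraction of nodes that start a path of length $R$ in $G_0$. Choose $R$ with $\zeta_R\le\zeta+\eta/4$ and $\theta_R\le\theta+\eta/4$.

Let $v\notin Z_R(n)$ be a shared node whose $R$-ball is a tree. All $G_0$-paths of length $R$ from $v$ begin with the same edge $\{v,x\}$. We call this edge the *bridge*; if there are no such paths, there is no bridge. Let $F$ be the component of $v$ in $G_0$ minus the bridge. It is a tree inside the $R$-ball.

Let $Y$ be the smallest set that contains $F$, contains $x$ if the bridge exists, and contains the source of every visible edge whose target is in $Y$. The set $Y$ is connected by visible edges. Let $Y^+$ be $Y$ together with its neighbours in $G$.

For a new constant $B$, call $v$ *tame* if:

- $|Y|\le B$, and $Y^+$ induces a tree in $G$;
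- every $i\in Y^+$ has degree at most $B$ and seed bit 0;
- every $i\in Y^+$ satisfies $n/B\le i\le(1-1/B)n$ and $1/B\le n\psi_i\le B$.

**Lemma 7.** *For large $B$ and then large $n$, on average at most $\eta n/4$ shared nodes outside $Z_R(n)$ are not tame.*

PROOF. Given $\psi$, an edge targets $i$ with probability at most $\psi_i$. The $\psi_i$ are independent and have mean $O(1/i)$. Indices decrease along a directed path. So the expected number of directed paths of length $h$ ending at a given $i\ge\epsilon n$ is at most $(C/\epsilon)^h/h!$.

It follows that the expected fraction of nodes reachable from more than $B_1$ nodes is at most $\epsilon+e^{C/\epsilon}/B_1$. This can be made arbitrarily small. By Fact 2 and (N), there is a constant $B_2$ such that $|Y|\le B_2$ outside an arbitrarily small expected fraction of nodes $v$.

For these $v$, the set $Y^+$ lies in the $B_2$-ball, which is a tree for all but $o(n)$ nodes. By (2) and Fact 2, the expected fraction of nodes $i$ violating the last two conditions is arbitrarily small when $B$ and $n$ are large. Apply (N) with radius $B_2$. ∎

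If $t=s=1$, no node is tame: the nodes of $F$ would create $m|F|$ edges of $G_0$, whereas at most $|F|$ such edges touch $F$. The theorem then follows from Lemma 7 and (8). Assume from now on that $ts<1$.

A record is *idle* if its seed bit is 0 and:

- when $t<1$, both presence bits are 0;
- when $t=1$, all its edge bits are 0.

A record is idle with probability at least a positive constant, independently of $\psi$ and of the targets.

For a further constant $B'$, call $i>(1-1/B)n$ *blank* if it is idle, is the target of no edge, and has $n\psi_i\ge1/B'$. Call a state *regular* if it has at least $n/B'$ blank nodes and $W_n/W_{\lfloor n/B\rfloor}\le B'$.

W.h.p. at least $cn/B$ of the last $n/B$ nodes are idle. The expected number of edges targeting any of these last nodes is $O(n/B^2)$. By Markov's inequality, (2) and (3), we can choose $B$ and then $B'$ so that the state is regular with probability at least $1-\eta/4$.

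### 5.2 Proof of Theorem 2

Condition on $\psi$. The constants below depend on $B$ and $B'$ but not on $\psi$. Fix a regular state $\omega$ and a tame node $v$. Let $e$ be the number of visible edges created by nodes of $Y$. By the definition of $Y$, these are all the visible edges touching $Y$.

**Splitting the tree.** Form a directed structure $D$ from $Y$ and these $e$ edges, as follows. Replace $F$ by two copies $F^1$ and $F^2$. For each $k$, every edge of $G_k$ touching $F$ gives an edge touching $F^k$, assigned to $G_k$ only. All other edges keep their assignments. Edges to nodes outside $Y$ keep their targets.

Only the edges of $F$ and the bridge are duplicated. So $D$ has $|Y|+|F|$ nodes. It has $e+|F|$ edges if there is a bridge, and $e+|F|-1$ otherwise. Its internal edges form a forest, and each tree of this forest contains $v^1$ or $v^2$.

All out-degrees in $D$ are at most $m$, with one possible exception. If the bridge is directed from $x$ to $v$, then $x$ may have out-degree $m+1$. In that case, follow directed edges of $F$ from $v$ to a node $b$ that has no outgoing edge in $F$. No edge created by $b$ lies in $G_0$. So for some $k$, the node $b^k$ has out-degree less than $m$. Reverse the path $x\to v^k\to\dots\to b^k$.

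Now all out-degrees are at most $m$. Since the internal edges form a forest, we can fix an ordering of $D$ in which targets precede sources.

**Moves.** A *move* from $(\omega,v)$ places $D$, in this order, on a set $Y'$ chosen from the younger half of the blank nodes. It then replaces the records on $Y\cup Y'$ by any records with the following properties.

- The nodes of $Y$ are idle, and all seed bits are 0.
- The node representing $y\in Y\setminus F$ has the old presence bits of $y$.
- A node of $F^k$ is present in $G_k$. It is present in the other graph only if $t=1$.
- The edges of $D$ are realized, each visible in exactly its assigned graphs. All other edges created by $Y'$ are invisible.

We bound the probability of such records from below. By tameness and regularity, each prescribed target $i$ has probability at least $\psi_iW_i/W_n\ge c/n$. If $s<1$, the edge bits give the required visibility with constant probability. If $s=1$, then $t<1$, and the presence bits already give each edge of $D$ its assignment. In this case the spare edges can target the older half of the blank nodes, which also has constant probability.

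There are at least $cn^{|Y|+|F|}$ choices of $Y'$. Write $q$ for the product probability of records on $Y\cup Y'$. We obtain

$$\sum_{\text{moves}}q(\text{new records})\ \ge\ \begin{cases}c\,n^{|Y|-e}&\text{with a bridge},\\ c\,n^{|Y|-e+1}&\text{without a bridge}.\end{cases}\tag{9}$$

In $G_k$, give the node representing $y$ or $y^k$ the old label of $y$. If $t=1$, also transfer the labels of the formerly isolated nodes $Y'$, in index order, to the now isolated nodes $Y\cup F^{3-k}$. Call the resulting state $\omega'$.

Edges from unchanged nodes into $Y$ remain invisible, and no edge from an unchanged node targets $Y'$. Hence $\omega'$ shows the algorithm exactly the same input as $\omega$. The two labels that named $[v,v]$ now name the wrong pair $[v^1,v^2]$.

**Double counting.** The sizes $|V_1|$ and $|V_2|$ are unchanged, so we may give each move the weight

$$\mathbb P(\omega)\,q(\text{new records})\,n^{e-|Y|}=\mathbb P(\omega')\,q(\text{old records})\,n^{e-|Y|}.$$

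By (9), the moves from $(\omega,v)$ have total weight at least $c\,\mathbb P(\omega)$. Without a bridge, they have total weight at least $cn\,\mathbb P(\omega)$.

Conversely, fix $\omega'$ and a wrong pair $[v^1,v^2]$, and consider the moves that produce them. The set $Y'$ has at most $2B$ nodes, each of visible degree at most $B+1$. Each is connected inside $Y'$ to $v^1$ or $v^2$ by visible edges. So there are $O(1)$ choices for $Y'$. There are also $O(1)$ ways to undo the reversal and the splitting.

There are at most $n^{|Y|}$ ways to assign indices to the nodes of $Y$. Given these choices, $e$ old edges have prescribed targets, each with $\psi_i\le B/n$. The possible old records thus have total probability $O(n^{-e})$. The old labelings are then determined. So the total weight of these moves is at most $C\,\mathbb P(\omega')$.

Now sum over all regular $\omega$ and all tame $v$ that the algorithm matches correctly. Every move from such a pair $(\omega,v)$ ends at a wrong pair that the algorithm outputs. Let $L$ be the number of correctly matched tame nodes, and let $L_0$ count those without a bridge. After averaging over $\psi$, we get

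$$\mathbb E[L;\text{ regular}]\le C\,\mathbb E\Psi(\widehat{\mathcal M}),\qquad \mathbb E[L_0;\text{ regular}]\le\frac Cn\,\mathbb E\Psi(\widehat{\mathcal M})\le C .$$

By Lemma 7 and the choice of $B,B'$, irregular states and non-tame nodes outside $Z_R(n)$ contribute at most $\eta n/2$ in expectation. By (8), $\mathbb E|Z_R(n)\setminus\mathcal K|\le(\eta/4+o(1))n$. The first inequality therefore gives part (a).

Every node that has a bridge or lies in $Z_R(n)$ starts a path of length $R$ in $G_0$. On average there are at most $(\theta+\eta/4+o(1))n$ such nodes. The second inequality gives part (b). ∎

## 6. CONCLUSION

For sampled preferential attachment graphs with fixed parameters and $m\ge2$, the nodes that can be matched with vanishing error rate are those of the 2-core of the intersection graph, up to $o(n)$ exceptions. A percolation algorithm finds them without seeds in almost linear time. A sublinear number of random seeds does not enlarge this set.

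The guarantees are asymptotic. The thresholds in Algorithm 1 were chosen for the proof, and we make no claim about its performance at practical sizes. One quantity remains open: when a linear number of errors is allowed, we show only that the best achievable fraction of correctly matched nodes lies between $\zeta$ and $\theta$.
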